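# How Many Points Does a Prior Need? On the price of a Bayes estimator of a quadratic functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good estimator can be imitated by the Bayes estimator of a finitely supported prior. We ask how many support points are needed when the target is the single number $\int f^2$. We consider Hölder-$\alpha$ densities bounded away from zero and the corresponding hyperrectangle in white noise, with $0<\alpha\le1$. The loss is quadratic, and priors are concentrated on the parameter set.

Every prior with $2\le N\le\exp(cn^{1/(1+2\alpha)})$ atoms has worst-case bias of order at least $(\log N)^{-2\alpha}$. Once the constant $c$ is replaced by a larger one, some prior is asymptotically minimax. Thus, for $1/4<\alpha<1/2$, the best attainable error jumps from no better than $n^{-2\alpha/(1+2\alpha)}$ to $n^{-1/2}$. In white noise with $\alpha\ne1/2$ we also find the exact order below the threshold.

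Finally, we prove a rigidity theorem for arbitrary priors on a compact convex set containing the origin, in white noise. Up to logarithmic factors, the posterior risk for the whole signal is at most the worst-case bias for its squared norm plus an entropy term.

## 1 Introduction and summary

Wald (1950) showed, under compactness conditions, that Bayes procedures of finitely supported priors come arbitrarily close to the minimax risk. Ritov (2025, Sections 2.3 and 3.1) doubts that such results mean much in high dimension, where no small set approximates the parameter space.

This objection is not yet a lower bound. The prior does not have to approximate the parameter space. It only has to answer the question asked. If the question concerns one bounded coordinate of a normal mean, $O(\sqrt n)$ points on a line suffice in any dimension.

We turn the objection into a theorem for the example in Section 3.3 of that paper, the estimation of $\int f^2$ for a rough density. There a lower bound is argued for a permutation-invariant prior, and it is remarked that a prior tailored to the functional can do better. We allow any tailoring to the functional and the sample size, and ask what it must involve. Put $k_n=n^{1/(1+2\alpha)}$, the number of bins in a rate-optimal histogram. There are three findings.

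1. **Few points fail.** With $N\le e^{ck_n}$ atoms, the worst-case bias is at least $c(\log N)^{-2\alpha}$. The same holds for $\int f^{2\gamma}$, $\gamma\ne0,1/2$, and for the entropy.
2. **Slightly more points, on the logarithmic scale, lose nothing.** With $e^{Ck_n}$ atoms the minimax risk is attained up to a factor $1+o(1)$. For $\alpha<1/2$, this one number therefore needs as many atoms, on that scale, as a net for the whole function at its minimax rate.
3. **The functional cannot be learned alone.** In white noise with $\alpha\le1/2$, every prior that is rate optimal for the squared norm is rate optimal, up to logarithms, for the whole signal.

The third finding contrasts with the frequentist analysis in Ritov's example, where the two tasks use different bandwidths. A prior for the signal may fail for the functional, but a prior for the functional must serve the signal too.

The closest earlier work is Ritov, Bickel, Gamst and Kleijn (2014). They show that natural priors fail for the norm of a vector of means, and that good priors exist in principle. Castillo and Rousseau (2015) give sufficient conditions for efficient Bayesian estimation of functionals. Priors on nets appear in Ghosal, Ghosh and van der Vaart (2000) and Hoffmann, Rousseau and Schmidt-Hieber (2015). The support of the least favorable prior for a bounded normal mean is studied by Casella and Strawderman (1981) and Barletta and Dytso (2026), where the target is the whole mean. We know of no earlier exponential lower bound on the support size for a scalar functional, and of no result like the third finding.

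All our priors are concentrated on the parameter set, and the lower bounds use this. The third finding is proved in white noise only.

Section 2 presents the two models and a quantitative form of Wald's result. Section 3.1 counts the atoms, and Section 3.2 gives the rigidity theorem. The proofs are in the Appendix.

## 2 The mathematical setting

### 2.1 Two models and one functional

Fix $0<\alpha\le1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$.

**Example 2.1.1 (density).** We observe $n$ i.i.d. points from a density $f$ on $[0,1]$ with
$$1/2\le f\le2,\qquad |f(x)-f(y)|\le|x-y|^\alpha .$$
The parameter is $\theta=f-1\in L_2[0,1]$, so that $\int f^2=1+\|\theta\|^2$.

**Example 2.1.2 (white noise).** We observe $X_i=\theta_i+n^{-1/2}\xi_i$, $i\ge1$, with independent standard normal $\xi_i$ and $|\theta_i|\le i^{-\alpha-1/2}$.

In both examples the parameter set $\Theta$ is compact and convex, and contains $0$. It has $\delta$-nets of logarithmic size $O(\delta^{-1/\alpha})$ (Kolmogorov and Tikhomirov, 1959). The target is $Q(\theta)=\|\theta\|^2$.

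The frequentist uses a corrected quadratic statistic. The minimax root mean square error is known to be
$$r_n^*\asymp n^{-1/2}+n^{-4\alpha/(1+4\alpha)};$$
see Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Fan (1991).

The Bayesian with prior $\pi$ uses the posterior mean $\hat Q_\pi$. Let
$$b(\pi)=\sup_{\theta\in\Theta}|E_\theta\hat Q_\pi-Q(\theta)|,\qquad r(\pi)=\sup_{\theta\in\Theta}\{E_\theta(\hat Q_\pi-Q(\theta))^2\}^{1/2}.$$
Then $b(\pi)\le r(\pi)$. Let $r_n(N)$ be the infimum of $r(\pi)$ over priors on $\Theta$ supported on at most $N$ points. For another functional $\psi$ we write $b_\psi$, $r_\psi$ and $r_\psi^*$.

### 2.2 A finite prior can be nearly minimax, if it is large enough

The number of atoms that suffices is controlled by the size of a net, whatever the functional.

**Technical Discussion 1: Wald's result with a count.**

**Theorem 2.2.1.** *Let $\Theta$ be a compact metric space, let $\psi:\Theta\to[0,1]$ be continuous, and let the data have positive densities $p_\theta$ that are $L_1$-continuous in $\theta$. Suppose there are $\theta^1,\dots,\theta^M\in\Theta$ such that*
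$$\min_k\int p_\theta^2/p_{\theta^k}\le e^A\quad\text{for every }\theta\in\Theta .$$
*Then for every $0<\epsilon<1$ and $N\ge1$, some prior on $\Theta$ with at most $N$ atoms satisfies*
$$r_\psi(\pi)\le\frac{r_\psi^*}{\sqrt{1-\epsilon}}+\Big(\frac{2Me^A}{\epsilon}\Big)^{1/2}N^{-1/4}.$$

The proof combines two known devices. One is a least favorable prior in a contamination class, as in Hodges and Lehmann (1952). The other is random sampling of atoms, as in Han and Verdú (1993) and Chatterjee and Diaconis (2018). The question is whether so general a bound can be sharp for a single real parameter.

## 3 What a small prior cannot do

### 3.1 One number can cost as many points as the whole function

**Theorem 3.1.1.** *In either example, let $\psi$ satisfy $\kappa\|\theta\|^2\le\psi(\theta)\le\|\theta\|^2$ on $\Theta$, for some $0<\kappa\le1$. Every prior on $\Theta$ supported on at most $N\ge2$ points satisfies*
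$$b_\psi(\pi)+\frac{\log N}{n}\ \ge\ c\,(\log N)^{-2\alpha},$$
*where $c>0$ depends only on $\alpha$ and $\kappa$.*

In the density model this covers, after an affine change, every $\int\phi(f)$ with $\phi''$ continuous and nonvanishing on $[1/2,2]$. Indeed, $\int\theta=0$ removes the linear term in the expansion of $\phi$ around $1$. Both $\int f^{2\gamma}$, $\gamma\ne0,1/2$, and $\int f\log f$ are of this form.

The idea is as follows. The estimator must be right along the segment from $0$ to each atom, and this forces the atoms far from $0$ to have small weights. Such an atom can receive much posterior mass under $\theta$ only if it points roughly in the direction of $\theta$. There are exponentially many directions.

**Theorem 3.1.2.** *There are $0<c<C$ such that the following hold.*

1. *In both examples, $r_n(N)\ge c(\log N)^{-2\alpha}$ whenever $2\le N\le e^{ck_n}$.*
2. *In both examples, $r_n(N)\le(1+o(1))\,r_n^*$ as $n\to\infty$, whenever $N\ge e^{Ck_n}$.*
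3. *In Example 2.1.2 with $\alpha\ne1/2$, whenever $2\le N\le e^{ck_n}$,*
$$r_n(N)\asymp(\log N)^{-2\alpha}+n^{-1/2}.$$

Consider the range $1/4<\alpha<1/2$ of Ritov's example. Up to $\log N=ck_n$, no prior has an error of smaller order than $n^{-2\alpha/(1+2\alpha)}$. At $\log N=Ck_n$, the best error is of order $n^{-1/2}$. A constant factor in $\log N$ changes the error by a power of $n$.

For $\alpha>1/2$ in white noise there is no jump in the rate. The parametric rate is reached exactly when $\log N\gtrsim n^{1/(4\alpha)}$.

### 3.2 A prior that is right about the norm is right about the signal

We now allow arbitrary priors, discrete or not.

**Theorem 3.2.1.** *Observe $X=\theta+n^{-1/2}\xi$ in white noise, where $\Theta\subset\ell_2$ is any compact convex set containing $0$. Let $\pi$ be a prior on $\Theta$ whose support is covered by $M\ge2$ Borel sets of diameter at most $\delta\ge0$. Put*
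$$\eta=b(\pi)+\delta^2+\frac{\log M}{n}.$$
*Then, with an absolute constant $C$, every $\theta\in\Theta$ satisfies*
$$E_\theta\int\|\vartheta-\theta\|^2\,\pi(d\vartheta\mid X)\ \le\ C\,\eta\,\log^6\Big(e+\frac{\|\theta\|^2}{\eta}\Big).$$

Apply this to Example 2.1.2 with $\delta^2=k_n/n$ and $\log M=O(k_n)$. Any prior with $b(\pi)=O(k_n/n)$ then has posterior risk
$$O\big(n^{-2\alpha/(1+2\alpha)}\log^6n\big),$$
uniformly on $\Theta$. Without the logarithm this is the minimax rate for the signal (Donoho, Liu and MacGibbon, 1990). When $\alpha\le1/2$ we have $r_n^*=O(k_n/n)$, so the conclusion holds for every prior that is rate optimal for $Q$.

The theorem also extends the count to continuous priors. In Example 2.1.2, every prior and every cover of its support satisfy
$$\eta\ge c(\log M)^{-2\alpha}.\tag{1}$$

**Technical Discussion 2: What can be improved, and the source of the rigidity.**

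Neither part of $\eta$ can be dropped. Take $\alpha<1/2$ in Example 2.1.2. The priors of Theorem 3.1.2(2) have bias $o(k_n/n)$, yet no posterior risk is uniformly $o(k_n/n)$. The grid priors of Appendix A.3, with $d\ll k_n$, have $\log M/n=O(d/n)$ and $\delta=0$. Their worst-case posterior risk is at least of order $d^{-2\alpha}\gg d/n$.

Some condition on the shape of $\Theta$ is needed too. On a circle centered at $0$, a point mass estimates $Q$ without error. We do not know the best power of the logarithm.

To motivate the proof, rescale to $n=1$. The mean of a posterior draw under $\theta$ is the gradient of a convex function $\Phi(\theta)$. If the draw were nonrandom and had the correct norm, $\Phi$ would solve $\|\nabla\Phi(\theta)\|=\|\theta\|$. The proof is a stable version of the statement that this forces $\nabla\Phi(\theta)=\theta$. Hamilton–Jacobi equations for such log-partition functions are familiar in the study of disordered systems; see Mourrat (2021). Step 1 of Appendix A.4 is the usual comparison inequality for a subsolution.

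## Appendix A: Proofs

We use a standard maximal inequality (cf. Russo and Zou, 2016). If $Ee^{Y_j}\le1$ for $j\le N$, then any random index $J$ satisfies
$$EY_J\le E\log\sum_je^{Y_j}\le\log N.\tag{2}$$
Also, for positive $Z_1,\dots,Z_N$ and $p_j=Z_j/\sum_kZ_k$,
$$\log\sum_jZ_j=\sum_jp_j\log Z_j-\sum_jp_j\log p_j\le\sum_jp_j\log Z_j+\log N.\tag{3}$$

### A.1 Proof of Theorem 2.2.1

Let $R(\theta,\cdot)$ be the quadratic risk and $B(\cdot)$ the Bayes risk. Estimators with values in $[0,1]$ have continuous risk functions, so $B$ is weakly upper semicontinuous. Let $\mu$ be uniform on $\theta^1,\dots,\theta^M$. Choose a prior $\nu$ such that $\pi_0=(1-\epsilon)\nu+\epsilon\mu$ maximizes $B$ among mixtures of this form.

Fix $\theta$. For $0\le t\le1$ let $\pi_t=\pi_0+t(1-\epsilon)(\delta_\theta-\nu)$, with Bayes estimator $\hat\psi_t$. Then
$$B(\pi_0)\ge B(\pi_t)\ge B(\pi_0)+t(1-\epsilon)\Big\{R(\theta,\hat\psi_t)-\int R(\cdot,\hat\psi_t)\,d\nu\Big\}.$$
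As $t\downarrow0$, $\hat\psi_t\to\hat\psi_0$ pointwise. Bounded convergence gives
$$R(\theta,\hat\psi_0)\le\int R(\cdot,\hat\psi_0)\,d\nu\le\frac{B(\pi_0)}{1-\epsilon}\le\frac{(r_\psi^*)^2}{1-\epsilon}.\tag{4}$$

Let $m=\int p_\vartheta\,\pi_0(d\vartheta)$ and $\Gamma=Me^A/\epsilon$. Since $m\ge(\epsilon/M)p_{\theta^k}$ for each $k$, we have $\int p_\theta^2/m\le\Gamma$ for every $\theta$.

Draw $\vartheta_1,\dots,\vartheta_N$ independently from $\pi_0$. Let $\pi$ be their empirical measure and $\hat\psi_\pi$ its Bayes estimator. For fixed data put
$$L_j=\frac{p_{\vartheta_j}}{m},\qquad D=\frac1N\sum_jL_j,\qquad U=\frac1N\sum_jL_j\{\psi(\vartheta_j)-\hat\psi_0\}.$$
The difference $\Delta=\hat\psi_\pi-\hat\psi_0=U/D$ has $|\Delta|\le1$, and therefore $|\Delta|\le|U|+|1-D|$. Over the draw of the atoms, $U$ and $1-D$ have mean zero and variance at most $EL_1^2/N$. Integrating against $m$ shows that some draw has $\int\Delta^2m\le4\Gamma/N$. For that draw and every $\theta$,
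$$E_\theta\Delta^2\le\Big(\int\frac{p_\theta^2}{m}\Big)^{1/2}\Big(\int\Delta^4m\Big)^{1/2}\le\frac{2\Gamma}{\sqrt N}.$$
Combine this with (4). ∎

### A.2 Proof of Theorem 3.1.1

Here constants may also depend on $\kappa$. Let $\theta_j$ be the atoms, $\pi_j>0$ their weights, and $\ell_j$ the log-likelihood ratio of $\theta_j$ against $0$. Put $g_j=\theta_j$ in white noise and $g_j=\log(1+\theta_j)$ in the density model. In both cases
$$E_\theta\ell_j=E_0\ell_j+n\langle\theta,g_j\rangle,\qquad\|g_j\|\le2\|\theta_j\|,\qquad\langle\theta_j,g_j\rangle\ge\tfrac12\|\theta_j\|^2.$$
Let $J$ be an index drawn from the posterior. Put $q(\theta)=E_\theta\|\theta_J\|^2$, $b=b_\psi(\pi)$, $h=(\log N)/n$ and $\eta=b+h$. The assumption on $\psi$ gives
$$\kappa\|\theta\|^2-b\le q(\theta)\le(\|\theta\|^2+b)/\kappa.\tag{5}$$
Define
$$\Phi(\theta)=\frac1nE_\theta\log\sum_j\pi_je^{\ell_j},\qquad a_j=\frac1n(\log\pi_j+E_0\ell_j).$$
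Subtract one constant from $\Phi$ and from all the $a_j$ so that $\Phi(0)=0$.

**Step 1: three bounds on $\Phi$.** Keeping one term of the sum gives
$$\Phi(\theta)\ge a_j+\langle\theta,g_j\rangle\quad\text{for every }j.\tag{6}$$

Next, for $0<t\le1/2$,
$$\log E_\theta\exp\{t(\ell_j-E_\theta\ell_j)\}\le8t^2n\|\theta_j\|^2.$$
This is immediate in white noise. In the density model it follows from $|g_j|\le\log2$, $\int g_j^2f\le8\|\theta_j\|^2$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence (2) and (3) give
$$\Phi(\theta)\le E_\theta\{a_J+\langle\theta,g_J\rangle\}+8t\,q(\theta)+2h/t.\tag{7}$$

Finally, for $y\in\Theta$ and $0<s<1$,
$$\frac{d}{ds}\Phi(sy)\le4\|y\|\sqrt{q(sy)}.\tag{8}$$
In white noise the derivative is $E_{sy}\langle y,\theta_J\rangle$, so (8) is clear. In the density model, differentiate the product density and use symmetry and $\int y=0$. The derivative is $E_{sy}\langle y,\log\hat f\rangle$, where $\hat f$ is the posterior mean of the density given the first $n-1$ observations. Now $\|\log\hat f\|\le2\|\hat f-1\|$. Each posterior weight after $n-1$ observations is at most four times the weight after $n$. Jensen's inequality then gives (8).

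**Step 2: distant atoms have small weights.** Integrating (8) and using (5),
$$\Phi(y)\le4\kappa^{-1/2}(\|y\|^2+b),\qquad y\in\Theta .$$
Put $s=\sqrt\kappa/16$. The point $y=s\theta_j$ belongs to $\Theta$, and (6) at this point yields
$$a_j\le-\tfrac s4\|\theta_j\|^2+Cb.\tag{9}$$

**Step 3: some atom points toward $\theta$.** By (7) at $0$ with $t=1/2$, and by (5), we have $E_0a_J\ge-C\eta$. Average (6) over the law of $J$ under $0$ to get
$$\Phi(\theta)\ge-C(\eta+\sqrt\eta\,\|\theta\|).$$
Compare this with (7) at $\theta$, taking $t=s/64$ and using (9):
$$E_\theta\langle\theta,g_J\rangle\ge\tfrac s8\,q(\theta)-C(\eta+\sqrt\eta\,\|\theta\|).$$
Suppose $\|\theta\|^2\ge C_1\eta$ with $C_1$ large. Then $q(\theta)\ge\kappa\|\theta\|^2/2$, and the right side is at least $s\,q(\theta)/16$. Since $E_\theta\|g_J\|\le2\sqrt{q(\theta)}$, we obtain
$$E_\theta\langle\theta,g_J\rangle>\rho\,\|\theta\|\,E_\theta\|g_J\|,\qquad\rho=\kappa/1000 .$$
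So every such $\theta$ has an index $j$ with
$$\langle\theta,g_j\rangle>\rho\,\|\theta\|\,\|g_j\|.\tag{10}$$

**Step 4: counting directions.** For each $d\ge1$ there are orthonormal $e_1,\dots,e_d$ such that $\Theta$ contains all the points
$$c_0\,d^{-\alpha-1/2}\sum_{i\le d}\pm e_i .$$
In white noise take the coordinate vectors and $c_0=1$. In the density model take $e_i(x)=\sqrt{2d}\,\sin(2\pi dx)$ on the $i$th of $d$ equal bins, zero elsewhere, and $c_0=1/(2\sqrt2\,\pi)$. Each of these points has squared norm $c_0^2d^{-2\alpha}$.

By Hoeffding's inequality, a fixed $j$ satisfies (10) for at most a fraction $e^{-\rho^2d/2}$ of them. For $d=\lceil4\rho^{-2}\log N\rceil$, some point therefore satisfies (10) for no $j$. Step 3 forces $c_0^2d^{-2\alpha}<C_1\eta$, which is the assertion. ∎

### A.3 Proof of Theorem 3.1.2

**Part 1.** Apply Theorem 3.1.1 with $\psi=Q$. If $\log N\le ck_n$ with $c$ small, the term $(\log N)/n$ is at most half of the right side.

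**Part 2.** If $\|\theta-\theta'\|\le\delta$, then $\int p_\theta^2/p_{\theta'}\le e^{2n\delta^2}$ in both models. Take $\delta^2=k_n/n$ and $\epsilon=1/n$ in Theorem 2.2.1, and rescale $Q$ to $[0,1]$. Then $\log(Me^A/\epsilon)=O(k_n)$. For $N\ge e^{Ck_n}$ with $C$ large, the remainder is at most $e^{-k_n}=o(r_n^*)$.

**Part 3.** The lower bound follows from Part 1 and $r_n^*\ge cn^{-1/2}$. For the upper bound put $\beta=\alpha+1/2$ and fix an integer $1\le d\le k_n$, so that $d^\beta\le\sqrt n$.

Under the prior, the coordinates beyond $d$ are zero and the others are independent. Coordinate $i\le d$ is uniform on $2K_i+1$ equally spaced points from $-i^{-\beta}$ to $i^{-\beta}$, where
$$K_i=\big\lceil\min\{(d/i)^{2\beta},\ \sqrt n\,i^{-\beta}\}\big\rceil .$$
There are at most $\prod_{i\le d}5(d/i)^{2\beta}\le(5e^{2\beta})^d$ atoms. The spacing $\Delta_i=i^{-\beta}/K_i$ satisfies
$$\tfrac12n^{-1/2}\le\Delta_i\le i^\beta d^{-2\beta}+n^{-1/2}.$$

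Let $v$ be the grid point nearest to $X_i$. A grid point $j$ steps from $v$ has at most $e^{-n\Delta_i^2j(j-1)/2}\le e^{-j(j-1)/8}$ times the likelihood of $v$. Also $|v-\theta_i|\le\Delta_i+|X_i-\theta_i|$. A posterior draw $\vartheta$ therefore satisfies
$$E\big(|\vartheta_i-\theta_i|\ \big|\ X\big)\le C\Delta_i+n^{-1/2}|\xi_i| .$$
Since $|\vartheta_i^2-\theta_i^2|\le2i^{-\beta}|\vartheta_i-\theta_i|$, Minkowski's inequality gives
$$r(\pi)\le C\sum_{i\le d}i^{-\beta}\Delta_i+\sum_{i>d}i^{-2\beta}\le Cd^{-2\alpha}+Cn^{-1/2}\sum_{i\le d}i^{-\beta}.$$
For $\alpha>1/2$ the last sum is bounded. For $\alpha<1/2$ the last term is at most $Cn^{-1/2}d^{1-\beta}\le Cd^{-2\alpha}$. Take $d=\lfloor\log N/\log(5e^{2\beta})\rfloor$. If this is zero, a point mass suffices. ∎

### A.4 Proof of Theorem 3.2.1

Here constants are absolute. By rescaling, assume $n=1$. Let $\vartheta$ be a posterior draw, and write $b=b(\pi)$ and $S(\theta)=E_\theta\|\vartheta-\theta\|^2$. Define
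$$u(\theta)=E\log\int\exp\{\langle z,\xi\rangle-\tfrac12\|z-\theta\|^2\}\,\pi(dz),$$
where $\langle z,\xi\rangle=\sum_iz_i\xi_i$ converges for almost every $(z,\xi)$. The integrand is proportional to the likelihood of $z$ when $X=\theta+\xi$. Since $\Theta$ is bounded, we may differentiate under the integrals to get $\nabla u(\theta)=E_\theta(\vartheta-\theta)$. Expanding $\|\vartheta\|^2$ around $\theta$ gives, on $\Theta$,
$$\big|\,2\langle\theta,\nabla u(\theta)\rangle+S(\theta)\,\big|\le b,\qquad\|\nabla u(\theta)\|^2\le S(\theta).\tag{11}$$

**Step 1: $u$ cannot grow much along outward paths.** Let $0<\tau\le1$ and $\theta,y\in\Theta$. Consider the path
$$x(t)=e^{t-\tau}\theta+\frac{\sinh t}{\sinh\tau}\,(y-\theta),\qquad0\le t\le\tau .$$
Since $\sinh t/\sinh\tau\le e^{t-\tau}$, it lies in the convex hull of $0,\theta,y$, and hence in $\Theta$. It satisfies $\dot x=x+w$ with $w=e^{-t}(y-\theta)/\sinh\tau$. By (11),
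$$\frac d{dt}u(x(t))\le\frac{b-\|\nabla u\|^2}{2}+\|w\|\,\|\nabla u\|\le\frac{b+\|w\|^2}{2}.$$
Integrating,
$$u(y)\le u(e^{-\tau}\theta)+\frac{b\tau}{2}+\frac{\|y-\theta\|^2}{e^{2\tau}-1}.\tag{12}$$

**Step 2: $u$ grows in the direction of a posterior draw.** Partition the support of $\pi$ into at most $M$ Borel cells $A_j$ of diameter at most $\delta$, and discard the null cells. Put $\pi_j=\pi(A_j)$, pick $z_j\in A_j$, and let $v_j=z_j-\theta$. Let $J$ be the cell of $\vartheta$, and put $V=E_\theta\|v_J\|^2$. Then $|\sqrt V-\sqrt{S(\theta)}|\le\delta$.

The contribution of $A_j$ to the integral defining $u(\theta)$ is at most
$$\pi_jW_j\exp\{\langle z_j,\xi\rangle-\tfrac12\|v_j\|^2+\delta\|v_j\|\},\qquad W_j=\frac1{\pi_j}\int_{A_j}e^{\langle z-z_j,\xi\rangle-\|z-z_j\|^2/2}\,\pi(dz).$$
Since $EW_j=1$, (2) gives $E\log W_J\le\log M$. Apply (2) also to $t\langle v_j,\xi\rangle-t^2\|v_j\|^2/2$ and optimize over $t>0$. This gives
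$$E\langle z_J,\xi\rangle=E\langle v_J,\xi\rangle\le\sqrt{2V\log M}.$$
By (3), therefore,
$$u(\theta)\le E_\theta\log\pi_J-\tfrac12V+C(\sqrt{\eta V}+\eta).$$

In the other direction, restricting the integral to $A_j$ and using Jensen's inequality gives, for every $y$,
$$u(y)\ge\log\pi_j-\tfrac12(\|z_j-y\|+\delta)^2 .$$
Take $y_j=\theta+\lambda v_j\in\Theta$, with $0\le\lambda\le1$, and average over $J$:
$$E_\theta u(y_J)-u(\theta)\ge(\lambda-\tfrac12\lambda^2)V-C(\sqrt{\eta V}+\eta).\tag{13}$$

**Step 3: an inequality along rays.** Use (12) with $y=y_J$, and take $\lambda=\tanh\tau$ in (13). For this choice,
$$\lambda-\frac{\lambda^2}2-\frac{\lambda^2}{e^{2\tau}-1}=\frac{\tanh\tau}2 .$$
Moreover, (11) gives
$$u(e^{-\tau}\theta)-u(\theta)\le\frac12\int_0^\tau\{S(e^{-t}\theta)+b\}\,dt .$$
Combining these and replacing $V$ by $S(\theta)$,
$$S(\theta)\tanh\tau\le\int_0^\tau S(e^{-t}\theta)\,dt+C\big(\sqrt{\eta S(\theta)}+\eta\big).$$
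Now $\tanh\tau\ge\tau-\tau^3/3$ and $C\sqrt{\eta S}\le\tau^3S/6+C'\eta\tau^{-3}$. Hence, for all $\theta\in\Theta$ and $0<\tau\le1$,
$$\big(\tau-\tfrac12\tau^3\big)S(\theta)\le\int_0^\tau S(e^{-t}\theta)\,dt+C\eta\,\tau^{-3}.\tag{14}$$

**Step 4: solving the inequality.** If $\|\theta\|^2\le\eta$, then $S(\theta)\le2(\|\theta\|^2+b)+2\|\theta\|^2\le6\eta$, and we are done. Otherwise put
$$L=\log\frac{\|\theta\|}{\sqrt\eta},\qquad\tau=\frac1{2+L},\qquad s(t)=S(e^{t-L}\theta),\qquad G=\sup_{-1\le t\le L}e^{-3\tau t}s(t).$$
The supremum is finite because $\Theta$ is bounded. For $-1\le t\le0$, the preceding case gives $e^{-3\tau t}s(t)\le C\eta$.

For $0\le t\le L$, apply (14) at $e^{t-L}\theta$. Since $\tau\le1/2$, we have $\int_0^\tau e^{-3\tau x}dx\le\tau-\tau^3$. Therefore
$$e^{-3\tau t}s(t)\le\frac{\tau-\tau^3}{\tau-\tau^3/2}\,G+C\eta\tau^{-4}\le\big(1-\tfrac12\tau^2\big)G+C\eta\tau^{-4}.$$
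It follows that $G\le C\eta\tau^{-6}$, and
$$S(\theta)=s(L)\le e^3G\le C\eta\,(2+L)^6 .\qquad∎$$

**Proof of (1).** Return to the original scale. If $\|\theta\|^2\ge K\eta$ for a large absolute constant $K$, the theorem gives $\sqrt{S(\theta)}+\delta\le\|\theta\|/2$. Some $z_j$ is then within $\|\theta\|/2$ of $\theta$, so $\langle\theta,z_j\rangle>\|\theta\|\|z_j\|/2$. Step 4 of Appendix A.2, with the $M$ points $z_j$ and $\rho=1/2$, completes the proof. ∎
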